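# The Maximum Principle as a Sufficient Optimality Condition for a Class of Nonconcave Infinite Horizon Problems with Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted control-affine problems on an infinite horizon in which the stocks cannot decrease and do not hinder each other's growth. Concavity in the state is replaced by a complementarity condition: the interaction terms are supermodular, and they are convex in each stock that receives spillovers. Consider a solution of the Pontryagin maximum principle with a nonnegative adjoint function and a Hamiltonian vanishing at infinity. We prove, in any dimension, that it is globally optimal whenever all stocks tend to infinity along it.

Suppose in addition that the payoff is nondecreasing in the state and that strict growth is possible at the initial point. Then the solutions of the maximum principle, bounded or not, have a greatest trajectory, and it is optimal. In the purely convex case with nondecreasing dynamics, the method of successive approximations started from the largest control converges to this optimum. Neither the supermodularity nor the convexity requirement can be dropped from the sufficiency theorem.

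## 1. Statement of the problem

The subject of this paper is the problem $(P)$:

$$\dot x=f(x,u),\qquad u\in U; \tag{1}$$

$$x(0)=x_0; \tag{2}$$

$$J(x,u)=\int_0^\infty e^{-\rho t}g(x,u)\,dt\to\max. \tag{3}$$

Here $x\in R^n$, $\rho>0$, and $U\subset R^m$ is convex and compact. Vectors and matrices are compared coordinatewise, and $X=\{x:x\ge x_0\}$. The functions $f,g,f_x,g_x$ are continuous for $u\in U$ and $x$ in a neighborhood of $X$. The function $f$ is affine in $u$, and $g$ is concave in $u$. No concavity in $x$ is assumed. An admissible pair consists of a measurable control with values in $U$ and its trajectory.

Put

$$\mathcal M(x,u,p)=\langle p,f(x,u)\rangle+g(x,u),\qquad M(x,p)=\max_{u\in U}\mathcal M(x,u,p).$$

An admissible pair $x_*,u_*$ is called an *extremal* if there is a locally absolutely continuous function $p$ such that

$$\dot p\overset{a.e.}{=}\rho p-\mathcal M_x(x_*,u_*,p); \tag{4}$$

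$$\mathcal M(x_*,u_*,p)\overset{a.e.}{=}M(x_*,p); \tag{5}$$

$$\lim_{t\to\infty}e^{-\rho t}M(x_*(t),p(t))=0; \tag{6}$$

$$p(t)\ge0\qquad\forall t\ge0. \tag{7}$$

A pair is called *growing* if $x^i(t)\to\infty$ for every $i$.

In terms of $\psi=e^{-\rho t}p$, relations (4)–(7) are the necessary conditions obtained by Aseev, Kryazhimskii and Tarasyev [4] for monotone problems with logarithmic utility. They added (6) and (7) in order to narrow the set of candidates for optimality. Conditions at infinity have since been developed much further [3], [5], [11]. A nonconcave problem can still have several candidates that satisfy these conditions, and one has to decide which of them is optimal.

The standard answers, due to Mangasarian [15] and to Arrow and Kurz [2], require a Hamiltonian concave in $x$. So does Theorem 3 of [4]. Thresholds and increasing returns, which are central to models of innovation, destroy this concavity. The more general criteria of Leitmann and Stalford [14] and of Krotov [12] leave it to the user to check a global inequality or to find a verification function. Nonconcave models with one state variable are well understood [9], [18]. There an increasing unbounded extremal covers a half-line and is itself a field of extremals. For $n>1$ a single curve gives no field.

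We show that under complementarity (condition (H4) below) a single curve is nevertheless enough. Under the assumptions listed at the end of this section:

- every growing extremal is globally optimal (Theorem 1), so (4)–(7) are necessary and sufficient for growing pairs;
- there is a greatest extremal trajectory, and it is globally optimal (Theorem 2);
- in the purely convex case with $f_x\ge0$, a monotone iteration converges to this optimum and bounds its own error (Theorem 3).

Theorem 4 extends the sufficiency to a concave utility of the payoff, provided that the interest rate along the extremal does not increase and stays above a positive constant. The results apply to a nonconcave part of the class studied in [4] (Example 1). They are false for that class as a whole (Example 3).

The method is to give each coordinate of the extremal its own clock and to evaluate the Hamiltonian at $n$ different times. This produces a verification function that is a sum of functions of one variable.

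Several ingredients have precedents. Alberti, Ambrosio and Cabré [1] used the translates of a monotone solution of a scalar elliptic equation to prove its minimality. Separable majorants of supermodular functions along a chain occur in optimal transport and submodular optimization [6], [7]. Greatest equilibria of supermodular games, and monotone iterations leading to them, are classical [17], [19]. Dianetti [10] obtains them for the forward–backward systems of mean field games, under two sets of assumptions that resemble the cases $k=n$ and $k=0$ of (H4). To our knowledge, the new point is that the first order conditions by themselves then yield global optimality in a multidimensional nonconcave control problem.

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $\phi$ is *supermodular* if $\phi(a\vee b)+\phi(a\wedge b)\ge\phi(a)+\phi(b)$. The first three assumptions are adapted from [4].

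**(H1)** On $X\times U$ we have $f\ge0$, $\|f\|\le C(1+\|x\|)$, and $\partial f^i/\partial x^j\ge0$ for $i\ne j$.

**(H2)** There is a function $\omega(T)\to0$, $T\to\infty$, such that $\int_T^\infty e^{-\rho t}|g(x,u)|\,dt\le\omega(T)$ for all admissible pairs.

**(H3)** $g_x\ge0$ on $X\times U$, and $f(x_0,u_0)>0$ for some $u_0\in U$.

**(H4)** For some $k\in\{0,\dots,n\}$ we have $x=(y,z)$ with $y=(x^1,\dots,x^k)$. Further, $u=(v^1,\dots,v^k,w)$ and $U=V_1\times\dots\times V_k\times\Pi$, where $\Pi$ is a product of segments, and

$$f^i=f^i(x^i,v^i)\ \ (i\le k),\qquad f^j=f^j(x,w)\ \ (j>k),\qquad g=\sum_{i\le k}g_i(x^i,v^i)+F(x,w). \tag{8}$$

The functions $f^j$, $j>k$, are nondecreasing in $w$. Each of the functions $F,f^{k+1},\dots,f^n$ is supermodular on $X\times\Pi$ and convex in each single coordinate of $z$.

For $C^2$ data the last requirement says that all second derivatives are nonnegative, except possibly the pure second derivatives in the coordinates of $y$ and $w$. Thus the stocks $y$ are accumulated separately and may enter with arbitrary curvature. The stocks $z$ receive spillovers and have nondecreasing returns. We call $k=0$ the purely convex case.

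By (H1), every admissible trajectory is defined on $[0,\infty)$ and is nondecreasing.

## 2. Construction of a separable verification function and auxiliary results

We use the following facts from [19, Chapter 2].

- **(T1)** A function on a product of intervals is supermodular if and only if its increments in each scalar variable are nondecreasing in every other variable.
- **(T2)** If a continuous function is supermodular in $(\tau,w)$, then its maximum over $w\in\Pi$ is supermodular in $\tau$.
- **(T3)** Let a continuous function be supermodular in $w\in\Pi$, and let its increments from $w$ to $w'\ge w$ be nondecreasing in a parameter. Then it has a least and a greatest maximizer, and both are nondecreasing in the parameter.

We also use Kamke's comparison theorem. Let $h(t,x)$ be locally Lipschitz in $x$, uniformly on bounded time intervals, and let $h^i$ be nondecreasing in $x^j$ for $j\ne i$. Then $\dot\xi\le h(t,\xi)$, $\dot\eta\ge h(t,\eta)$ a.e. and $\xi(0)\le\eta(0)$ imply $\xi\le\eta$.

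The first lemma is essentially contained in [4] and [3]. Our assumptions differ slightly, so we give a short proof based on Michel's free-time device [16].

**Lemma 1.** *Under (H1)–(H3) an optimal pair exists, the set of optimal trajectories is compact for locally uniform convergence, and every optimal pair is an extremal.*

**Proof.** Every sequence of admissible pairs has a subsequence converging to an admissible pair, with the trajectories converging locally uniformly and the controls weakly. The integrals over finite intervals are upper semicontinuous along it [8, Chapter 10], and by (H2) so is $J$. This gives the first two assertions.

Let $x_*,u_*$ be optimal. Fix $T>0$ and put $J_T=\int_T^\infty e^{-\rho(t-T)}g(x_*,u_*)\,dt$. Consider the problem with free terminal time $S$:

$$\int_0^Se^{-\rho t}g(x,u)\,dt+e^{-\rho S}J_T\to\max,\qquad x(S)\ge x_*(T).$$

Any competitor can be continued by the control $u_*(t-S+T)$. By comparison and $g_x\ge0$, the continuation earns at least $e^{-\rho S}J_T$. Hence $x_*,u_*$ with $S=T$ solves this problem.

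The classical maximum principle gives a nonzero pair $\psi^0\ge0$, $p_T$. It satisfies (4) and (5) on $[0,T]$ with $g$ replaced by $\psi^0g$, and the transversality conditions are $p_T(T)\ge0$ and $M(x_*(T),p_T(T))=\psi^0\rho J_T$. Since $\frac{d}{dt}(e^{-\rho t}M)=-\psi^0\rho e^{-\rho t}g$, we get

$$e^{-\rho t}M(x_*(t),p_T(t))=\psi^0\rho\int_t^\infty e^{-\rho s}g(x_*,u_*)\,ds,\qquad 0\le t\le T.$$

Comparison in reversed time gives $p_T\ge0$. At $t=0$ the last equality yields

$$\langle p_T(0),f(x_0,u_0)\rangle\le\psi^0\big(\rho J(x_*,u_*)-g(x_0,u_0)\big).$$

If $\psi^0=0$, then $p_T\equiv0$, which is impossible. So we may take $\psi^0=1$, and then $p_T(0)$ is bounded uniformly in $T$. A limit along a sequence $T\to\infty$ satisfies (4)–(7). The lemma is proved.

In Lemmas 2 and 3 we assume only (H1) and (H4), and we allow a variable discount rate. Let $r:[0,\infty)\to R$ be nonincreasing, and put $\lambda(t)=\exp(-\int_0^tr\,ds)$. Let an admissible pair $x_*,u_*=(v_*,w_*)$ and a function $p$ satisfy (5), (7) and

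$$\dot p\overset{a.e.}{=}r(t)p-\mathcal M_x(x_*,u_*,p). \tag{9}$$

Put $M_0=M(x_0,p(0))$ and $I(t)=\int_0^t\langle p,\dot x_*\rangle\,ds$.

For almost every $s$, the function $t\mapsto\mathcal M(x_*(t),u_*(s),p(t))$ touches the locally Lipschitz function $M(x_*(t),p(t))$ from below at $t=s$. Its derivative there is $r\langle p,\dot x_*\rangle$. Therefore

$$M(x_*(t),p(t))=M_0+\int_0^tr(s)\dot I(s)\,ds. \tag{10}$$

For an extremal, (10) gives $\frac{d}{dt}(e^{-\rho t}M)=-\rho e^{-\rho t}g$. Together with (6) this yields the identity of [4, Corollary 3]:

$$\rho J(x_*,u_*)=M_0. \tag{11}$$

The part of $\mathcal M$ that couples the coordinates is

$$K(x,w,p)=\sum_{j>k}p^jf^j(x,w)+F(x,w).$$

By (H4) and (T3), for $p\ge0$ it has a least maximizer $\underline w(x,p)$ and a greatest maximizer $\overline w(x,p)$. Both are nondecreasing in $(x,p^{k+1},\dots,p^n)$.

We now replace the prices of the stocks $z$ by their nondecreasing lower envelopes:

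$$q^i(t)=p^i(t)\quad(i\le k),\qquad q^j(t)=\inf_{t'\ge t}p^j(t')\quad(j>k).$$

The function $q$ is locally Lipschitz, and $0\le q\le p$ by (7). For a vector of times $\tau\in[0,\infty)^n$ put

$$x_*[\tau]=(x_*^1(\tau^1),\dots,x_*^n(\tau^n)),\qquad q[\tau]=(q^1(\tau^1),\dots,q^n(\tau^n)).$$

We write $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** *For all $\tau\in[0,\infty)^n$,*

$$M(x_*[\tau],q[\tau])\le M_0+\sum_{i=1}^n\int_0^{\tau^i}r\,q^i\dot x_*^i\,ds. \tag{12}$$

**Proof.** Consider the locally Lipschitz function

$$\Phi(\tau)=M(x_*[\tau],q[\tau])-\sum_{i=1}^n\int_0^{\tau^i}r\,q^i\dot x_*^i\,ds.$$

Since $q(0)\le p(0)$ and $f(x_0,\cdot)\ge0$, we have $\Phi(0)\le M_0$. It suffices to prove that $\Phi(\tau)\le\Phi(0)$.

*Step 1: $\Phi$ is supermodular.* Up to terms depending on one variable each, $\Phi(\tau)$ equals $\max_wK(x_*[\tau],w,q[\tau])$. The functions $F(x_*[\tau],w)$ and $f^j(x_*[\tau],w)$, $j>k$, are supermodular in $(\tau,w)$, because $x_*$ is nondecreasing.

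The increment of $f^j(x_*[\tau],w)$ in any scalar variable other than $\tau^j$ is nonnegative and is nondecreasing in the remaining variables. Multiplication by the nonnegative nondecreasing factor $q^j(\tau^j)$ preserves these properties. Every pair of distinct variables contains one other than $\tau^j$, so the product is supermodular by (T1). Now (T2) applies.

*Step 2: a one-sided estimate on the diagonal.* Call $s>0$ regular if the following hold at $s$:

- $x_*$, $p$ and $q$ are differentiable;
- (1), (5) and (9) are satisfied;
- the integrals in (12) have derivatives equal to their integrands.

Almost every $s$ is regular. Fix a regular $s$ and put

$$\tilde w=\underline w(x_*(s),q(s)),\qquad\tilde u=(v_*(s),\tilde w).$$

Then $\tilde u$ maximizes $\mathcal M(x_*(s),\cdot,q(s))$. For every regular $t\ge s$,

$$\tilde w\le\underline w(x_*(t),p(t))\le w_*(t). \tag{13}$$

We claim that at time $s$, for every $i$,

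$$f^i(x_*,\tilde u)\,\dot q^i\le\dot x_*^i\,\dot q^i,\qquad \mathcal M_{x^i}(x_*,\tilde u,q)\le rq^i-\dot q^i. \tag{14}$$

Let $i\le k$. The first relation is then an equality. The derivatives $F_{x^i}$ and $f^j_{x^i}$, $j>k$, are nondecreasing in $w$, and $f^j_{x^i}\ge0$. Hence $\mathcal M_{x^i}(x_*,\tilde u,q)\le\mathcal M_{x^i}(x_*,u_*,p)$. Since $q^i=p^i$, the second relation follows from (9).

Let $i>k$. The first relation follows from (13) and $\dot q^i\ge0$. For the second, introduce the affine function

$$\ell(\eta)=r(s)\eta-\eta f^i_{x^i}-\sum_{j>k,\ j\ne i}q^j(s)f^j_{x^i}-F_{x^i},$$

where the derivatives are taken at $(x_*(s),\tilde w)$. We must show that $\dot q^i(s)\le\ell(q^i(s))$.

By (H4), all these derivatives are nondecreasing in $(x,w)$, and $f^j_{x^i}\ge0$ for $j\ne i$. For $t\ge s$ we also have $r(t)\le r(s)$ and $p^j(t)\ge q^j(s)\ge0$, $j>k$. So (9) and (13) give

$$\dot p^i(t)\le\ell(p^i(t))\qquad\text{for all regular }t\ge s. \tag{15}$$

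If $q^i(s)=p^i(s)$, then $p^i-q^i$ has a minimum at $s$. Thus $\dot q^i(s)=\dot p^i(s)$, and (15) at $t=s$ is the required inequality.

If $q^i(s)<p^i(s)$, then $q^i$ is constant near $s$, and we need $\ell(q^i(s))\ge0$. Suppose this fails. Then $\ell\le-\varepsilon$ on $[q^i(s),q^i(s)+\varepsilon]$ for some $\varepsilon>0$. By the definition of $q^i(s)$, the function $p^i$ falls below $q^i(s)+\varepsilon$ at some time $t\ge s$. By (15) it then decreases at a rate of at least $\varepsilon$ and passes below $q^i(s)$. This is a contradiction, and (14) is proved.

Now replace $M(x_*[\tau],q[\tau])$ in the definition of $\Phi$ by $\mathcal M(x_*[\tau],\tilde u,q[\tau])$. The resulting function is a minorant of $\Phi$, coincides with $\Phi$ at $s\mathbf 1$, and is differentiable there. By (14) and $\dot x_*\ge0$, its partial derivatives satisfy

$$\mathcal M_{x^i}(x_*,\tilde u,q)\dot x_*^i+f^i(x_*,\tilde u)\dot q^i-rq^i\dot x_*^i\le0.$$

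Consequently, for every vector $e\ge0$,

$$\Phi(s\mathbf 1-\delta e)\ge\Phi(s\mathbf 1)-o(\delta),\qquad\delta\downarrow0. \tag{16}$$

*Step 3: passage from the diagonal to all $\tau$.* Fix $\tau$ and put $\varphi(s)=\Phi(\tau\wedge s\mathbf 1)$. Let $s$ be regular and different from all $\tau^i$. Put $e^i=1$ if $\tau^i>s$, and $e^i=0$ otherwise.

For small $\delta>0$ the points $\tau\wedge s\mathbf 1$ and $s\mathbf 1-\delta e$ have maximum $s\mathbf 1$ and minimum $\tau\wedge(s-\delta)\mathbf 1$. By Step 1 and (16),

$$\varphi(s-\delta)-\varphi(s)\ge\Phi(s\mathbf 1-\delta e)-\Phi(s\mathbf 1)\ge-o(\delta).$$

So the locally Lipschitz function $\varphi$ satisfies $\varphi'\le0$ a.e. Hence $\Phi(\tau)=\varphi(\max_i\tau^i)\le\varphi(0)=\Phi(0)$. The lemma is proved.

Let $B=\{x_*[\tau]:\tau\ge0\}$ be the box swept out by the coordinates of $x_*$. For $x\in B$ define

$$\sigma^i(x^i)=\min\{t:x_*^i(t)=x^i\},\qquad\pi(x)=q[\sigma(x)],\qquad W(x)=\sum_{i=1}^n\int_{x_0^i}^{x^i}q^i(\sigma^i(\xi))\,d\xi,$$

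where $\sigma(x)=(\sigma^1(x^1),\dots,\sigma^n(x^n))$. Note that $W\ge0$.

**Lemma 3.** *Let $x,u$ be an admissible pair with $x(t)\in B$ for all $t$, and put $d=M(x,\pi(x))-\mathcal M(x,u,\pi(x))\ge0$. Then for every $T>0$*

$$\int_0^T\lambda\,\big(g(x,u)+d\big)\,dt\le\int_0^T\lambda\,g(x_*,u_*)\,dt+\lambda(T)I(T). \tag{17}$$

**Proof.** The substitution rule $\int_{\xi(0)}^{\xi(T)}h=\int_0^Th(\xi)\dot\xi\,dt$ holds for absolutely continuous $\xi$ and bounded Borel $h$. It shows that $W(x(t))$ is locally absolutely continuous, with derivative $\langle\pi(x),\dot x\rangle$ a.e. Since $\sigma^i(x_*^i(s))=s$ wherever $\dot x_*^i(s)>0$, it also gives

$$W(x_*[\tau])=\sum_i\int_0^{\tau^i}q^i\dot x_*^i\,ds.$$

Apply Lemma 2 with $\tau=\sigma(x(t))$, so that $x_*[\tau]=x(t)$. For almost all $t$ we obtain

$$g(x,u)+d+\frac{d}{dt}W(x)-r(t)W(x)\le M_0+\sum_i\int_0^{\tau^i}(r(s)-r(t))\,q^i(s)\dot x_*^i(s)\,ds.$$

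The integrands are nonnegative for $s<t$ and nonpositive for $s>t$. So the right side does not decrease if we first replace each $\tau^i$ by $t$ and then replace $q$ by $p$. By (10) and (5) it then equals

$$M(x_*(t),p(t))-r(t)I(t)=g(x_*,u_*)+\dot I-r(t)I.$$

Multiply by $\lambda$, integrate over $[0,T]$, and use $W(x_0)=0$ and $W(x(T))\ge0$. The lemma is proved.

**Lemma 4.** *Let (H1)–(H4) hold. For any admissible pairs $x,u$ and $x',u'$ there are admissible pairs $x^\pm,u^\pm$ such that $x^-\le x\wedge x'$, $x^+\ge x\vee x'$ and*

$$J(x^+,u^+)+J(x^-,u^-)\ge J(x,u)+J(x',u').$$

**Proof.** Put $w^+=w\vee w'$ and $w^-=w\wedge w'$. For $i\le k$ let $(v^{+,i},v^{-,i})$ equal $(v^i,v'^i)$ where $y^i\ge y'^i$, and $(v'^i,v^i)$ elsewhere. The derivatives of $y^i$ and $y'^i$ agree a.e. on the set where these functions coincide. Therefore $y^+=y\vee y'$ and $y^-=y\wedge y'$. The sum of the terms $g_i$ over the two pairs is unchanged.

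Write $\theta=(y,w)$, and define $\theta'$ and $\theta^\pm$ in the same way. By comparison, $z^-\le z\wedge z'$. Hence $\zeta=z+z'-z^-\ge z\vee z'$.

Let $\phi$ be one of $F,f^{k+1},\dots,f^n$. Its gradient $\phi_z$ is nondecreasing in $(\theta,z)$, and $\zeta-z'=z-z^-\ge0$. This gives the first two of the following inequalities, and supermodularity gives the third:

$$\phi(\theta^+,\zeta)-\phi(\theta^+,z')\ge\phi(\theta,z)-\phi(\theta,z^-),$$

$$\phi(\theta^+,z')-\phi(\theta^+,z^-)\ge\phi(\theta',z')-\phi(\theta',z^-),$$

$$\phi(\theta^+,z^-)+\phi(\theta^-,z^-)\ge\phi(\theta,z^-)+\phi(\theta',z^-).$$

Their sum is

$$\phi(\theta^+,\zeta)+\phi(\theta^-,z^-)\ge\phi(\theta,z)+\phi(\theta',z'). \tag{18}$$

For $\phi=f^j$ this says that $\zeta$ is a subsolution of the equation for $z^+$. Hence $z^+\ge\zeta$. By (H3), $F(\theta^+,z^+)\ge F(\theta^+,\zeta)$, and (18) with $\phi=F$ gives the inequality for $J$. The lemma is proved.

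## 3. The main result

**Theorem 1 (sufficiency of the maximum principle).** *Let (H1), (H2) and (H4) hold, and let $x_*,u_*$ be an extremal. Then $J(x,u)\le J(x_*,u_*)$ for every admissible pair whose trajectory stays in the box $B$ swept out by $x_*$. In particular:*

*1) this inequality holds whenever $x(t)\le x_*(t)$ for all $t$;*

*2) if $x_*,u_*$ is growing, then it is optimal in the problem $(P)$.*

**Proof.** Apply Lemma 3 with $r\equiv\rho$. By (10), $\rho I(T)=M(x_*(T),p(T))-M_0$, so (6) gives $e^{-\rho T}I(T)\to0$. Letting $T\to\infty$ in (17), we get

$$J(x,u)+\int_0^\infty e^{-\rho t}d(t)\,dt\le J(x_*,u_*). \tag{19}$$

In case 1), $x^i(t)\in[x_0^i,x_*^i(t)]$, so $x(t)\in B$. In case 2), $B=X$. The theorem is proved.

**Remark 1.** For $r\equiv\rho$, Lemma 2 says that $M(x,\pi(x))\le M_0+\rho W(x)$ on $B$. So the separable function $M_0/\rho+W$, which is computed from one extremal, satisfies the Hamilton–Jacobi inequality on the whole box.

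**Remark 2.** The proof of Theorem 1 uses $f\ge0$ only at $x_0$ and along $x_*,u_*$. The theorem therefore remains true in the presence of depreciation, provided that $f(x_0,u)\ge0$ for all $u\in U$ and $x_*$ is nondecreasing. The set $X$ is still invariant, because $f^i(x,u)\ge f^i(x_0,u)$ on its face $x^i=x_0^i$.

Theorem 1 and Lemma 1 give a counterpart of Corollary 4 of [4] without concavity.

**Corollary 1.** *Under (H1)–(H4), a growing admissible pair is optimal if and only if it satisfies (4)–(7) for some $p$.*

**Corollary 2.** *Let (H1), (H2) and (H4) hold, and let $g$ be strictly concave in $u$. Suppose that an extremal satisfies $\dot x_*\ge a$ a.e. for some vector $a>0$. Then it is the only optimal pair and the only growing extremal.*

**Proof.** The function $\mathcal M(x_*[\tau],\cdot,q[\tau])$ has a unique maximizer $\mu(\tau)$, which is continuous in $\tau$. By (19), every optimal pair satisfies $u(t)=\mu(\tau(t))$ a.e., where $\tau(t)=\sigma(x(t))$. In particular $u_*(t)=\mu(t\mathbf 1)$ a.e., so $x_*$ and $\sigma$ are of class $C^1$. For an arbitrary optimal pair,

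$$\dot\tau^i=\frac{f^i(x_*[\tau],\mu(\tau))}{f^i(x_*[\tau^i\mathbf 1],\mu(\tau^i\mathbf 1))},\qquad\tau(0)=0.$$

By (H1), (H4) and the monotonicity of $\underline w$, the numerator is nondecreasing in $\tau^j$ for $j\ne i$. So $\dot\tau^i\le1$ when $\tau^i$ is the largest coordinate, and $\dot\tau^i\ge1$ when it is the smallest. It follows that $t\le\min_i\tau^i(t)\le\max_i\tau^i(t)\le t$, and the pair coincides with $x_*,u_*$. Every growing extremal is optimal by Theorem 1, so it also coincides with $x_*,u_*$. The corollary is proved.

An extremal that is not growing need not be optimal (Example 2). The next theorem identifies an optimal extremal without any growth requirement.

**Theorem 2 (the greatest extremal is optimal).** *Under (H1)–(H4) there is an extremal trajectory $\hat x$ such that $x_*(t)\le\hat x(t)$ for every extremal trajectory $x_*$ and all $t\ge0$. Every extremal pair with trajectory $\hat x$ is optimal in the problem $(P)$.*

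**Proof.** By Lemma 1, among the optimal pairs there is one, $\hat x,\hat u$, that maximizes

$$\Lambda(x)=\sum_i\int_0^\infty e^{-t}\arctan x^i(t)\,dt,$$

and this pair is an extremal.

Let $x_*,u_*$ be any extremal, and apply Lemma 4 to these two pairs. Since $x^-\le x_*$, Theorem 1 gives $J(x^-,u^-)\le J(x_*,u_*)$. Hence $J(x^+,u^+)\ge J(\hat x,\hat u)$, and $x^+,u^+$ is optimal. But $x^+\ge\hat x\vee x_*$, so the maximality of $\Lambda(\hat x)$ forces $x^+=\hat x$. Thus $x_*\le\hat x$.

If $x_*=\hat x$, then Theorem 1 gives $J(\hat x,\hat u)\le J(x_*,u_*)$. The theorem is proved.

In the purely convex case this optimum can be computed by the method of successive approximations of Krylov and Chernousko [13]. Let $k=0$, and let $\bar u$ be the greatest element of $U=\Pi$. For an admissible pair $x,u$ let $Y_u(s,t)$ be the transition matrix of $\dot\xi=f_x(x,u)\xi$. We use the Cauchy-type formula of Aseev and Kryazhimskii [3]:

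$$p_u(t)=\int_t^\infty e^{-\rho(s-t)}Y_u(s,t)^*g_x(x(s),u(s))\,ds. \tag{20}$$

Define $u_1\equiv\bar u$ and $u_{l+1}(t)=\overline w(x_l(t),p_{u_l}(t))$, where $x_l$ is the trajectory of $u_l$. These controls are measurable, since the coordinates of $\overline w$ are upper semicontinuous.

**Theorem 3.** *Let (H1)–(H4) hold with $k=0$, and let $f_x\ge0$ on $X\times U$. Then the integrals (20) converge, and the controls $u_l$ decrease pointwise to an optimal control with trajectory $\hat x$. The optimal value $\hat J$ satisfies*

$$J(x_l,u_l)\le\hat J\le\frac1\rho M(x_0,p_{u_l}(0)),$$

*and both bounds tend to $\hat J$.*

**Proof.** The trajectory, the matrix $Y_u\ge0$ and the nonnegative integrand of (20) are all nondecreasing in $u$. Let $\bar x$ be the trajectory of $\bar u$, and put $\bar g(t)=g(\bar x(t),\bar u)$. Since $\dot{\bar x}(s)=Y_{\bar u}(s,t)\dot{\bar x}(t)$, we have

$$\langle p_{\bar u}(t),\dot{\bar x}(t)\rangle=\int_t^\infty e^{-\rho(s-t)}\bar g'(s)\,ds=\rho\int_t^\infty e^{-\rho(s-t)}\bar g(s)\,ds-\bar g(t)<\infty.$$

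Here $\dot{\bar x}\ge f(x_0,u_0)>0$. So (20) converges for $\bar u$, and the integrand for $\bar u$ dominates the integrand for every other control.

Each $p_u$ satisfies (4) and (7). To check (6), note that for $x_0\le x\le\bar x(t)$ and $w\in U$ we have $f(x,w)\le\dot{\bar x}(t)$. By monotonicity and supermodularity we also have $g(x,w)\le\bar g(t)+g(x_0,w)-g(x_0,\bar u)$. Therefore

$$g(x_0,\bar u)\le M(x(t),p_u(t))\le\rho\int_t^\infty e^{-\rho(s-t)}\bar g(s)\,ds+\mathrm{const},$$

and (6) follows.

Next we show that every optimal pair $x,u$ satisfies (5) with $p=p_u$. The argument is the needle variation of Aseev and Veliov [5]. Fix a Lebesgue point $t>0$ of $u$. For $x_0\le\xi\le\bar x(t)$ let $j(\xi)$ be the payoff, discounted to time $t$, of the control $u$ on $[t,\infty)$ started from $\xi$. All these trajectories stay below $\bar x$. So the same domination shows that $j$ is of class $C^1$ on this box, with $j_\xi(x(t))=p_u(t)$.

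Replace $u$ by $w\in U$ on $[t-\varepsilon,t]$. The state at time $t$ remains in the box, and $J$ changes by

$$\varepsilon e^{-\rho t}\big[\mathcal M(x(t),w,p_u(t))-\mathcal M(x(t),u(t),p_u(t))\big]+o(\varepsilon).$$

This proves (5).

The map $u_l\mapsto u_{l+1}$ is monotone, and $u_2\le u_1$. Hence $u_l$ decreases to a control $u_\infty$. The trajectories converge locally uniformly to its trajectory $x_\infty$, and $p_{u_l}\to p_{u_\infty}$ pointwise by dominated convergence. Passing to the limit in the definition of $u_{l+1}$ gives (5). So $x_\infty,u_\infty$ is an extremal.

Let $\hat x,\hat u$ be the optimal pair from Theorem 2. If $\hat u\le u_l$ a.e., then $\hat u\le\overline w(\hat x,p_{\hat u})\le u_{l+1}$ a.e. By induction $\hat u\le u_\infty$, and so $\hat x\le x_\infty$. By Theorem 2, $x_\infty=\hat x$ and $u_\infty$ is optimal.

Finally, (11) gives $\rho\hat J=M(x_0,p_{u_\infty}(0))$, and $M(x_0,\cdot)$ is continuous and nondecreasing. This proves the assertions about the upper bound. The convergence $J(x_l,u_l)\to\hat J$ follows from (H2). The theorem is proved.

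Theorem 3 applies, for instance, to the innovation network $\dot x^i=u^i(Ax)^i$, $u^i\in[0,1]$, with payoff $\langle\gamma,x\rangle-\sum_ic_i(u^i)$. It suffices that $A\ge0$, $Ax_0>0$, $\gamma\ge0$, the costs $c_i$ are continuous and convex, and $\rho$ exceeds the spectral radius of $A$.

In models of Ramsey type, $g$ is consumption, that is, output net of investment costs. Let $\chi$ be a concave $C^1$ function on $(0,\infty)$ with $\chi'>0$. Denote by $(P_\chi)$ the problem (1)–(3) with $\chi(g)$ in place of $g$. It is posed over the admissible pairs for which $g>0$ a.e. and the integral converges. Its extremals are defined by (4)–(7) with the same replacement, the maximum being taken over those $u$ for which $g>0$.

**Theorem 4.** *Let $f$ and $g$ satisfy (H1) and (H4). Let $x_*,u_*$ be a growing extremal of $(P_\chi)$, and put $c_*=g(x_*,u_*)$. Suppose that*

$$e^{-\rho t}\chi'(c_*(t))\overset{a.e.}{=}\lambda_0\exp\Big(-\int_0^tr(s)\,ds\Big),$$

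*where $\lambda_0>0$, the interest rate $r$ is nonincreasing, and $r_\infty=\inf r>0$. Then $x_*,u_*$ is optimal in $(P_\chi)$.*

**Proof.** After rescaling $\chi$ we may assume that $\lambda_0=1$. Let $\tilde p$ be the adjoint function of the extremal, and let $\tilde M(t)$ be the value of its Hamiltonian. The function $p=e^{-\rho t}\tilde p/\lambda$ satisfies (7) and (9).

Apply the maximum condition of $(P_\chi)$ to $u_*+\varepsilon(u-u_*)$ and let $\varepsilon\downarrow0$. Since $f$ is affine in $u$, $g$ is concave in $u$, and $\chi$ is increasing, we obtain (5) for $p$. So Lemma 3 applies, with $B=X$. By the concavity of $\chi$, every competitor satisfies

$$\int_0^Te^{-\rho t}\big[\chi(g(x,u))-\chi(c_*)\big]\,dt\le\int_0^T\lambda\,\big(g(x,u)-c_*\big)\,dt\le\lambda(T)I(T).$$

By (10), $r_\infty I\le M(x_*,p)-M_0$. Concavity also gives $\chi'(c)c\le\chi(c)-\chi(1)+\chi'(c)$. Hence, for almost all $T$,

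$$0\le r_\infty\lambda(T)I(T)\le e^{-\rho T}\big(\tilde M(T)-\chi(1)\big)+\lambda(T)(1-M_0).$$

The right side tends to zero by (6) and $r_\infty>0$. The theorem is proved.

For $\chi=\ln$ we have $r=\rho+\dot c_*/c_*$. The condition on $r$ then holds whenever the growth rate of consumption is nonnegative and nonincreasing.

The next statement shows that for $k=n$ supermodularity is the exact condition on the coupling term.

**Proposition.** *Let $F\in C^2(R^n)$ have a bounded gradient and fail to be supermodular. For every $\rho>0$ there is a problem of the form (8), with $k=n$ and this $F$, that satisfies (H1)–(H3) and has a growing extremal which is not optimal.*

**Proof.** After renumbering the coordinates, choose $x_0$ with $F_{x^1x^2}(x_0)<0$. Choose a vector $\nu>0$ with $\sum_{j\ne1}F_{x^1x^j}(x_0)\nu^j<0$. Put $x_*(t)=x_0+t\nu$ and $L=2\sup\|F_x\|$. Take $\dot x^i=v^i\in[0,2\nu^i]$ and

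$$g_i(x^i,v^i)=\int_{x_0^i}^{x^i}\Big[L-F_{x^i}\Big(x_*\Big(\frac{\xi-x_0^i}{\nu^i}\Big)\Big)\Big]d\xi-\frac L\rho v^i.$$

Conditions (H1)–(H3) hold, and $x_*$ is a growing extremal with $p\equiv(L/\rho)\mathbf 1$.

Replace $x_*^1(t)$ by $x_*^1(t+\vartheta(t))$, where $\vartheta(t)=\max\{0,\min\{t,\varepsilon-t\}\}$. The terms containing $L$ cancel after integration by parts. So $J$ changes by

$$\nu^1\int_0^\varepsilon e^{-\rho t}\int_t^{t+\vartheta(t)}\big[F_{x^1}(x_*^1(s),x_*^2(t),\dots,x_*^n(t))-F_{x^1}(x_*(s))\big]\,ds\,dt.$$

By the choice of $\nu$, this is positive for small $\varepsilon$. The proposition is proved.

We close with three examples.

**Example 1.** Let $n=k+1$ and $x_0>0$, and consider

$$\dot x^i=u^ix^i,\quad u^i\in[0,1]\quad(i\le k),\qquad\dot x^n=G(x^1,\dots,x^k)\,x^n,$$

$$g=\sum_{i=1}^n\gamma_i\ln x^i-\sum_{i=1}^kc_i(u^i),\qquad\gamma_i>0.$$

The growth rate $G$ is positive, bounded, nondecreasing, supermodular and of class $C^1$. It may be a product of S-shaped functions with any number of thresholds. The costs $c_i$ are strictly convex and $C^1$, with $c_i'(0)<\gamma_i/\rho$.

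This problem belongs to the class of [4]. For $p^n>0$ its Hamiltonian is not concave on $X$ unless $G$ is constant there, so Theorem 3 of [4] does not apply.

Pass to the coordinates $\ln x^i$. This preserves (4)–(7), and (H1)–(H4) now hold. Along any extremal, $\dot p^i\le\rho p^i-\gamma_i$, so (7) forces $p^i\ge\gamma_i/\rho$. By (5) the controls are bounded away from zero, and Corollary 2 applies. Together with Lemma 1 this shows that exactly one admissible pair satisfies the maximum principle of [4], and that this pair is the unique optimum.

**Example 2.** Let $\dot x=u\in[0,1]^2$, $x_0=0$, $\rho=1$, and

$$g=x^1x^2-c_1u^1-c_2u^2,\qquad c_1\ge1,\quad0<c_2<e^{1-c_1}.$$

Conditions (H1)–(H4) hold. Standing still is an extremal, with $p\equiv0$ and payoff $0$.

Put $t_1=c_1-1$. Take $u^2\equiv1$, and switch $u^1$ from $0$ to $1$ at time $t_1$. This pair satisfies (4)–(7) with $p^1=t+1$, with $p^2=e^{t-t_1}$ for $t\le t_1$, and with $p^2=t-t_1+1$ afterwards. It is growing, so it is optimal by Theorem 1. By (11) its value is $e^{1-c_1}-c_2>0$. Thus the growth requirement in part 2) of Theorem 1 cannot be omitted.

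**Example 3.** Let $x_0=(1,1)$ and

$$\dot x^i=u^ix^i+x^1+x^2,\quad u^i\in[0,1]\quad(i=1,2),\qquad g=\ln x^1+\ln x^2-\frac{u^1+u^2}{\rho}.$$

This problem belongs to the class of [4]. It satisfies all our assumptions with $k=0$, except the convexity of $F$ in each stock.

The pair $u_*\equiv0$, $x_*^i=e^{2t}$ is a growing extremal, with $p^i=e^{-2t}/\rho$. It even satisfies the strengthened transversality condition $e^{-\rho t}\langle p,x_*\rangle\to0$. However, integration by parts gives, for every admissible pair,

$$J(x,u)=\frac1\rho\int_0^\infty e^{-\rho t}\Big(2+\frac{x^1}{x^2}+\frac{x^2}{x^1}\Big)dt\ge\frac4{\rho^2}=J(x_*,u_*).$$

The inequality is strict unless $x^1\equiv x^2$. So this extremal is a global *minimizer*, and the convexity requirement in (H4) cannot be omitted either.
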